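# Optimal Small-Noise Error Exponents for Attitude Filters on Rotation Groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks when a nonlinear filter can make large attitude errors exponentially rarer than a constant gain filter does. The state is a rotation in $SO(n)$, $n\ge2$, with known angular velocity and isotropic process noise. It is observed in isotropic white noise through fixed reference vectors that determine it. Time tends to infinity, and then both noise levels tend to zero at the same rate.

In this limit, the error of a tuned complementary filter exceeds an angle $\theta\in(0,\pi)$ with probability $\exp(-(1-\cos\theta+o(1))/\eta^2)$, where $\eta^2$ is the largest Kalman variance. For $n=3$ and $\theta\le158^\circ$, the same holds for the stationary invariant extended Kalman filter. The main result is that this exponent is the best among all filters if and only if $\theta\le\theta_*$. The angle $\theta_*$ lies between $151^\circ$ and $154^\circ$ and does not depend on the dimension, the reference vectors or the noise levels. In contrast, the mean of the exact posterior, which is the output of an exact feedback particle filter, has an exponent strictly below $1-\cos\theta$ at every $\theta\in(0,\pi)$.

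## I. Introduction

Attitude is usually estimated with an extended Kalman filter (EKF) or a constant gain observer. Particle filters cost more, and the case for them rests on large errors, where linearization is unreliable.

Zhang, Taghvaei and Mehta [1] constructed a feedback particle filter (FPF) on matrix Lie groups whose mean-field limit is the exact posterior. For concentrated distributions, they reduced its constant gain approximation to a filter of Kalman type. In their simulations, particle and Kalman filters performed nearly alike unless the initial error was very large. This suggests a question: how large must an error be before some nonlinear filter makes it exponentially less likely than the constant gain filter does?

### A. Problem Statement

Consider the attitude model of [1], in any dimension $n\ge2$:

$$
dR_t=R_t\Omega_t\,dt+\epsilon\sigma_B R_t\circ dB_t,\qquad dZ_t=R_t^\top r\,dt+\epsilon\sigma_W\,dW_t. \tag{1}
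$$

Here $R_t\in SO(n)$, the angular velocity $\Omega_t\in so(n)$ is known and locally bounded, and $\sigma_B,\sigma_W>0$. The columns of $r\in\mathbb R^{n\times m}$ are the reference vectors. The processes $B$ and $W$ are independent standard Wiener processes in $so(n)$ and $\mathbb R^{n\times m}$. The initial state is independent of them and has an arbitrary law.

Let $\mu_1\le\dots\le\mu_n$ be the eigenvalues of $M=rr^\top$. It is assumed throughout that $\mu_1+\mu_2>0$, which says that $R^\top r$ determines $R$. For $n=3$, two non-collinear vectors suffice. Put

$$
\eta^2=\frac{\epsilon^2\sigma_B\sigma_W}{\sqrt{\mu_1+\mu_2}} .
$$

The distance $d(X,X')\in[0,\pi]$ is the largest rotation angle of $XX'^\top$. For $n=3$ it is the usual rotation angle error.

A *filter* is any family of estimates $X_t\in SO(n)$ computed from $\mathcal Z_t=\sigma(Z_s:s\le t)$ and from independent random numbers. It may depend on $\epsilon$ and on the whole model, so particle filters of every size are included. Its *error exponents* are

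$$
\mathcal E^-(\theta)=\liminf_{\epsilon\to0}\Big(-\eta^2\log\limsup_{t\to\infty}\mathsf P\big(d(R_t,X_t)>\theta\big)\Big),
$$

$$
\mathcal E^+(\theta)=\limsup_{\epsilon\to0}\Big(-\eta^2\log\liminf_{t\to\infty}\mathsf P\big(d(R_t,X_t)>\theta\big)\Big).
$$

A larger exponent means rarer errors. A filter is *optimal at $\theta$* if its $\mathcal E^-(\theta)$ is at least the $\mathcal E^+(\theta)$ of every filter.

### B. Literature Review

The complementary filter on $SO(3)$ is due to Mahony, Hamel and Pflimlin [2]. The invariant EKF is developed in [3], [4]. Bonnabel and Barrau [5] showed that, without process noise, its covariance equals an intrinsic Cramér–Rao bound up to curvature terms. Picard [6] proved small-noise efficiency of the EKF. These optimality results concern errors of the size of the noise, for which the model is nearly linear.

For $n=2$ the complementary filter is the first-order phase-locked loop. Its stationary density is classical [7] and gives the exponent $1-\cos\theta$. Large deviation methods for loss of lock in tracking appear in [8] and [9, Sec. 5.8].

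The small-noise posterior is governed by Mortensen's minimum energy function [10]. See Hijab [11], Heunis [12], and Reddy, Budhiraja and Apte [13]. Proposition 2 below is a long-time version of this known principle.

Two further ideas are borrowed. Completing squares against functions of the form $k(1-\cos x)$ comes from near-optimal deterministic filtering [14], [15]. Bounding an error probability by a test between hypotheses goes back to Ziv and Zakai [16]. Two hypotheses suffice only for $\theta<90^\circ$, and the argument here uses arcs of them. Theorem 3 has a static relative: maximum likelihood need not have the best large deviation rate in a curved family [17].

I know of no earlier result that identifies the critical angle or compares the exponent of the posterior mean with that of a constant gain attitude filter.

### C. Overview of the Paper

Three results are proved for the model (1).

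- **Exponent of constant gain filters.** A tuned complementary filter has exponent $1-\cos\theta$ for all $n$ and $\theta$. So does the stationary invariant EKF for $n=3$ and $\theta\le158^\circ$, however ill-conditioned the sensors are.

- **A universal critical angle.** No filter has a larger exponent when $\theta\le\theta_*$. For every $\theta\in(\theta_*,\pi)$, some filter does. The angle $\theta_*$ is defined by a parameter-free variational problem on the circle.

- **The mean of the exact filter.** The posterior mean has an exponent strictly below $1-\cos\theta$ for every $\theta\in(0,\pi)$.

### D. Organization of the Paper

Sec. II collects notation and the large deviation estimates that are used. Secs. III, IV and V present the three results in the order above. All proofs are given in the appendices.

## II. Mathematical Preliminaries

### A. Normalization

Let $\dot\Theta_t=\Theta_t\Omega_t$ with $\Theta_0=I$. Replacing $R_t$ by $R_t\Theta_t^\top$ and $dZ_t$ by $\Theta_t\,dZ_t$ removes $\Omega$. Next divide $r$ by $\sqrt{\mu_1+\mu_2}$, multiply $Z$ by $\sigma_B/\sigma_W$, and multiply time by $\sigma_B\sqrt{\mu_1+\mu_2}/\sigma_W$. The model becomes

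$$
dR_t=\eta R_t\circ dB_t,\qquad dZ_t=R_t^\top r\,dt+\eta\,dW_t,\qquad \mu_1+\mu_2=1. \tag{2}
$$

This form is used unless stated otherwise. It is invariant under $(R,Z)\mapsto(RX^\top,XZ)$ for fixed $X\in SO(n)$.

### B. Geometry of the Rotation Group

Square matrices carry the inner product $\langle X,X'\rangle=\frac12\operatorname{Tr}(X^\top X')$, with norm $|\cdot|$. This also fixes the normalization of $B$. The Frobenius norm on $\mathbb R^{n\times m}$ is written $\|\cdot\|$.

The distance $d(X,X')$ is the largest angle between $Xe$ and $X'e$ over unit vectors $e$. It is therefore a bi-invariant metric, and a path with $\dot R=aR$ has $d$-speed at most $|a|$.

For $E\in SO(n)$ define

$$
U(E)=\tfrac12\operatorname{Tr}(I-E)=\tfrac12|I-E|^2,\qquad \Phi(E)=\operatorname{Tr}M(I-E)=\tfrac12\|E^\top r-r\|^2,
$$

$$
A=\tfrac12(E-E^\top),\qquad g(E)=ME-E^\top M .
$$

The derivative of $U$ along either $E\xi$ or $\xi E$ is $\langle\xi,A\rangle$. The derivative of $\Phi$ along $E\xi$ is $\langle\xi,g(E)\rangle$.

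The symmetric part of $I-E$ is $\sum_k(1-\cos\theta_k)\Pi_k$. Here $\theta_k$ are the rotation angles and $\Pi_k$ the projections onto the rotation planes. Since $\operatorname{Tr}M\Pi_k\ge\mu_1+\mu_2=1$,

$$
\Phi(E)\ge U(E)\ge1-\cos d(E,I). \tag{3}
$$

The operator $S\xi=M\xi+\xi M$ on $so(n)$ satisfies $\langle\xi,S\xi\rangle=\|\xi r\|^2$. Its eigenvalues are $\mu_i+\mu_j\ge1$ for $i<j$.

Let $\Xi$ be the compact set of matrices $\xi=e_1e_2^\top-e_2e_1^\top$, where $e_1,e_2$ are orthonormal eigenvectors of $M$ for $\mu_1,\mu_2$. These generate the least observable rotations. For $\xi\in\Xi$ and $c\in\mathbb R$ put

$$
\Pi=-\xi^2,\qquad \Pi^\perp=I-\Pi,\qquad Y_c=c\Pi+\Pi^\perp,\qquad H_\xi=e^{\pi\xi}=Y_{-1}.
$$

These matrices commute with $M$. Since $\operatorname{Tr}M\Pi=1$,

$$
\|(Y_c+b\xi)^\top r-(e^{x\xi})^\top r\|^2=(c-\cos x)^2+(b-\sin x)^2. \tag{4}
$$

### C. Large Deviations

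A path with $\dot R=aR$ and $\dot Z=z=R^\top r+w$ has *cost*

$$
J=\tfrac12\int\big(|a|^2+\|w\|^2\big)\,ds .
$$

Let $\hat R\in SO(n)$ solve a Stratonovich equation with smooth coefficients driven by $Z$. On a bounded time interval, $(R,\hat R,Z)$ satisfies the Freidlin–Wentzell estimates in the uniform topology; see [9, Sec. 5.6] and [18]. The rate function is $J$ on paths for which $\hat R$ solves the corresponding ordinary differential equation, and is infinite otherwise. With $Z$ started at zero, its level sets are compact. The estimates are as follows.

- **(LD1)** Let $\mathcal C$ be a closed set of paths and $\mathcal K$ a compact set of initial states. Then $\limsup_{\eta\to0}\eta^2\log\sup_{\mathcal K}\mathsf P(\mathcal C)\le-\inf J$, where the infimum is over paths in $\mathcal C$ that start in $\mathcal K$.

- **(LD2)** Let $\mathcal T$ be an open neighborhood of a path of cost $J$, and let $\delta>0$. Then $\mathsf P(\mathcal T)\ge e^{-(J+\delta)/\eta^2}$ for all small $\eta$ and all initial states close enough to that of the path.

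For $R$ alone, the same estimates hold with cost $\frac12\int|a|^2$.

## III. Constant Gain Filters

### A. The Two Filters

In the units of (1), consider

$$
d\hat R_t=\hat R_t\Omega_t\,dt+\frac{\sigma_B}{\sigma_W}\,\mathsf K(d\nu_t)\,\hat R_t,\qquad d\nu_t=r(\hat R_t\,dZ_t)^\top-(\hat R_t\,dZ_t)\,r^\top. \tag{5}
$$

The equation is in Stratonovich form, $\mathsf K$ is an operator on $so(n)$, and $\hat R_0$ is any fixed rotation. Two gains are studied.

- The *complementary filter* (CF) has $\mathsf K=(\mu_1+\mu_2)^{-1/2}\,\mathrm{Id}$.
- The *stationary invariant EKF* (IEKF) has $\mathsf K=S^{-1/2}$. It is considered only for $n=3$.

In the units of (2), the filter is $d\hat R=\mathsf K(d\nu)\hat R$, with $\mathsf K=\mathrm{Id}$ or $\mathsf K=S^{-1/2}$.

**Remark 1.** Theorem 3 of [1] reduces the constant gain FPF with a concentrated distribution to equations for a mean $\hat R_t$ and a scaled covariance $\Sigma_t$. Stack the sensors, and read the covariance equation in Stratonovich form. The latter changes it only at order $\epsilon^2$, which is discarded in its derivation. The innovation terms then cancel in the equation for $P_t=\hat R_t\Sigma_t\hat R_t^\top$, leaving

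$$
\dot P_t=\sigma_B^2I-\sigma_W^{-2}P_tSP_t .
$$

At the stationary solution $P=\sigma_B\sigma_WS^{-1/2}$, the mean equation is the IEKF above. The largest eigenvalue of $\epsilon^2P$ is $\eta^2$.

### B. The Error Exponent

Write $E=R\hat R^\top$ for the error. The next identity, proved in Appendix A, bounds the cost of increasing $U(E)$.

**Proposition 1.** *Along every path of finite cost,*

$$
\tfrac12|a|^2+\tfrac12\|w\|^2=\frac{d}{ds}U(E)+\tfrac12|a-A|^2+\tfrac12\|w-\hat R^\top(\mathsf KA)r\|^2+D(E), \tag{6}
$$

*where $D(E)=\langle\mathsf KA,g(E)\rangle-\frac12|A|^2-\frac12\langle\mathsf KA,S\mathsf KA\rangle$. For the CF, $D(E)=\frac12\langle A,(S-1)A\rangle\ge0$. For the IEKF, $D(E)\ge0$ whenever $d(E,I)\le158^\circ$.*

The bound is attained. Put

$$
\vartheta(t)=2\arctan e^t,\qquad c(t)=\cos\vartheta(t)=-\tanh t,
$$

so that $\dot\vartheta=\sin\vartheta$. Define $t_\theta$ by $\vartheta(t_\theta)=\theta$. For $\xi\in\Xi$, the *critical path* is

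$$
R_s=e^{\vartheta(t_\theta+s)\xi},\qquad z^{\theta,\xi}(s)=Y_{c(t_\theta+s)}\,r,\qquad \hat R_s=I,\qquad s\le0. \tag{7}
$$

The estimate stays fixed because $\dot\nu=MY_c-Y_cM=0$. By (4), the running cost is $\sin^2\vartheta$, so the total cost is $1-\cos\theta$. Along this path the observed vectors shrink in one plane without turning, while the true attitude turns by $\theta$.

**Theorem 1.** *For the CF and every $\theta\in(0,\pi)$,*

$$
\mathcal E^-(\theta)=\mathcal E^+(\theta)=1-\cos\theta .
$$

*For the IEKF on $SO(3)$, the same holds when $\theta\le158^\circ$, and $\mathcal E^+(\theta)\le1-\cos\theta$ for every $\theta\in(0,\pi)$.*

Appendix B contains the proof.

## IV. Optimality and the Critical Angle

### A. The Posterior Along a Rare Observation Record

A *record* is a bounded function $z:(-\infty,0]\to\mathbb R^{n\times m}$ with $z-r\in L^2$. Its minimum energy function is

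$$
V_z(X)=\inf\Big\{\tfrac12\int_{-\infty}^0\big(|\dot RR^\top|^2+\|z-R^\top r\|^2\big)\,ds:\ R_0=X\Big\}.
$$

This function is finite, and adjusting a path on its last unit of time shows that it is continuous.

Fix $T>0$ and $t>T$, and run the CF. Apply the symmetry of (2) with $X=\hat R_{t-T}$, relabel $[t-T,t]$ as $[-T,0]$, and restart $Z$ from zero. In these *window coordinates*, $\hat R_{-T}=I$ and $R_{-T}$ is the error of the CF at time $t-T$. Any other estimate is rotated in the same way, so its error is unchanged.

Let $\mathsf Q$ be the law under which the observations before the window keep their true distribution, while on the window $dZ=z\,ds+\eta\,dW'$ for an independent Wiener process $W'$. Let $\Lambda$ be the unnormalized posterior relative to $\mathsf Q$. That is, for every observable event $G$,

$$
\mathsf P(\{R_0\in F\}\cap G)=\mathsf E_{\mathsf Q}[\Lambda(F)1_G]. \tag{8}
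$$

The posterior itself is $\Lambda/\Lambda(SO(n))$. An event holds *with high probability* if $\lim_{\eta\to0}\liminf_{t\to\infty}$ of its $\mathsf Q$-probability is one.

**Proposition 2.** *Let $z$ be a record, let $O\subset SO(n)$ be open, let $F\subset SO(n)$ be closed, and let $\delta>0$. For all large $T$, with high probability,*

$$
\Lambda(O)\ge e^{-(\inf_OV_z+\delta)/\eta^2},\qquad \Lambda(F)\le e^{-(\inf_FV_z-\delta)/\eta^2}.
$$

This is proved in Appendix C.

### B. A Variational Problem on the Circle

For $t\in\mathbb R$ and $x\in[0,\pi]$ let

$$
v(t,x)=\inf\Big\{\tfrac12\int_{-\infty}^t\big(\dot x(s)^2+|c(s)-e^{ix(s)}|^2\big)\,ds:\ x(t)=x\Big\}.
$$

For $t\ge0$ let

$$
\Delta(t)=v(t,\pi-\vartheta(t))-(1-c(t)).
$$

**Proposition 3.**

1. *The function $v$ is continuous, and $v(t,x)$ is a convex function of $\cos x$.*
2. *One has $v(t,0)>0$ and $v(t,x)\ge1-\cos x$. Near $x=\vartheta(t)$,*
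$$v(t,x)=1-\cos x+O\big((x-\vartheta(t))^2\big).$$
3. *There is $t_*>0$ such that $\Delta\le0$ on $[0,t_*]$ and $\Delta>0$ on $(t_*,\infty)$. The angle $\theta_*:=\vartheta(t_*)$ satisfies $151^\circ<\theta_*<154^\circ$.*

The next statement explains why $\theta_*$ does not depend on the dimension or the sensors.

**Proposition 4.** *Let $z=z^{\theta,\xi}$. Then $V_z(e^{x\xi})=v(t_\theta,|x|)$ for $|x|\le\pi$. For every $X\in SO(n)$,*

$$
V_z(X)\ge v\big(t_\theta,\pi-d(X,H_\xi)\big),
$$

*and the inequality is strict if $X$ is not of the form $e^{x\xi}$.*

The two propositions are proved in Appendices D and E.

### C. The Main Result

**Theorem 2.** *Consider (1) with any $n\ge2$ and any $r$ with $\mu_1+\mu_2>0$.*

1. *If $0<\theta\le\theta_*$, every filter has $\mathcal E^+(\theta)\le1-\cos\theta$.*
2. *If $\theta_*<\theta<\pi$, some filter has $\mathcal E^-(\theta)>1-\cos\theta$.*

The proof is in Appendix F. Together with Theorem 1, it answers the question of Sec. I.

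**Corollary 1.** *The CF on $SO(n)$ and the IEKF on $SO(3)$ are optimal at $\theta\in(0,\pi)$ if and only if $\theta\le\theta_*$.*

**Remark 2.** Under the critical record, the attitudes $e^{x\xi}$ of cost at most $1-\cos\theta$ form one arc or two symmetric arcs. Up to $\theta_*$, no ball of radius less than $\theta$ covers them, so no filter can avoid the error. Beyond $\theta_*$, the gap around $I$ is wider than the gap around $H_\xi$. A filter then gains by recognizing the record and turning its estimate through $180^\circ$.

*Example.* The simulations of [1] use two unit vectors at $45^\circ$, so $\mu_1+\mu_2=1-1/\sqrt2$. With noise levels $0.2$ and $0.05236$, this gives $\eta^2\approx0.0193$. The least observable rotation is about the bisector of the two vectors.

## V. The Mean of the Exact Filter

The FPF of [1] reports the leading eigenvector of the second moment matrix of its quaternions. This is the rotation nearest to the average of the rotation matrices [19]. An exact FPF therefore reports the *posterior mean*

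$$
\bar R_t\in\operatorname*{arg\,min}_{X\in SO(n)}\mathsf E\big[\,|R_t-X|^2\,\big|\,\mathcal Z_t\big].
$$

Ties may be broken in any measurable way.

**Theorem 3.** *Under the assumptions of Theorem 2, the posterior mean satisfies*

$$
\mathcal E^+(\theta)<1-\cos\theta\qquad\text{for every }\theta\in(0,\pi).
$$

*Moreover, $\sup_{\theta<\pi}\mathcal E^+(\theta)<1-\cos\theta_*$.*

Appendix G gives the proof. On $SO(3)$, an error above any fixed $\theta\le158^\circ$ is thus exponentially more likely for the exact FPF than for the limit of its constant gain approximation described in Remark 1.

**Remark 3.** The critical record flattens the posterior. Its mean then reacts to further noise more strongly than a constant gain filter does, and can be pushed away from the true attitude at low cost. The loss comes from reporting the mean. The center of the $\theta$-ball of largest posterior mass always minimizes the error probability.

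**Remark 4.** The results concern exponents and do not give prefactors. They do not determine the value of the optimal exponent beyond $\theta_*$. Sensor bias and anisotropic process noise are not covered. For particle filters of finite size, only the converse in Theorem 2 is asserted.

## Appendix A: Proof of Proposition 1

Along a path,

$$
\dot E=aE-E\,\mathsf K(\dot\nu),\qquad \dot\nu=g(E)+r(\hat Rw)^\top-\hat Rw\,r^\top .
$$

Since $\mathsf K$ is self-adjoint,

$$
\frac d{ds}U(E)=\langle A,a\rangle-\langle\mathsf KA,g(E)\rangle+\operatorname{Tr}\big(w^\top\hat R^\top(\mathsf KA)r\big). \tag{9}
$$

Completing the squares in $a$ and $w$ gives (6).

Write $g(E)=SA+[M,E-A]$. The matrices $A$ and $E-A$ commute, so $\langle A,[M,E-A]\rangle=0$. This gives the formula for the CF.

For the IEKF,

$$
D(E)=\langle A,(S^{1/2}-1)A\rangle+\langle S^{-1/2}A,[M,E-A]\rangle .
$$

Identify $so(3)$ with $\mathbb R^3$. Then $S=(\operatorname{Tr}M)I-M$, which in a suitable basis is $\operatorname{diag}(1,p^2,q^2)$. Here $1\le p\le q$ and $q^2-p^2=\mu_2-\mu_1\le1$.

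Let $E$ be the rotation by $\phi<\pi$ about a unit vector $\omega$. Then $A$ corresponds to $\sin\phi\;\omega$, and $[M,E-A]$ corresponds to $-(1-\cos\phi)\,\omega\times S\omega$. Hence

$$
D(E)=\sin^2\phi\,\Big[(p-1)\omega_2^2+(q-1)\omega_3^2-\tan\tfrac\phi2\,\det(S^{-1/2}\omega,\omega,S\omega)\Big].
$$

The determinant has absolute value

$$
|\omega_1\omega_2\omega_3|\,\frac{(p-1)(q-1)(q-p)(1+p+q)}{pq}.
$$

Now $(q-p)(1+p+q)\le(1+p+q)/(p+q)\le\frac32$. Both $\sqrt{p-1}/p$ and $\sqrt{q-1}/q$ are at most $\frac12$. The absolute value is therefore at most

$$
\tfrac38\sqrt{(p-1)(q-1)}\,|\omega_2\omega_3|\le\tfrac3{16}\big[(p-1)\omega_2^2+(q-1)\omega_3^2\big].
$$

Thus $D(E)\ge0$ when $\tan(\phi/2)\le16/3$. This includes $\phi\le158^\circ$, because $\tan79^\circ<5.15$. ∎

## Appendix B: Proof of Theorem 1

Fix $u\in(0,2)$ such that $D\ge0$ on $\{U\le u\}$. The first three steps prove

$$
\limsup_{\eta\to0}\eta^2\log\limsup_{t\to\infty}\mathsf P(U(E_t)\ge u)\le-u. \tag{10}
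$$

*Step 1: Excursions.* By Itô's formula and (9), $U(E_t)$ has drift $-D-\frac12N+O(\eta^2)$ and quadratic variation rate $\eta^2N$, where

$$
N=|A|^2+\langle\mathsf KA,S\mathsf KA\rangle .
$$

On $\{U\le u\}$ one has $N\ge\sum_k\sin^2\theta_k\ge(2-u)U$. Fix $\chi\in(0,1)$ and put $f=e^{\chi U/\eta^2}$. On this set the drift of $f$ is at most

$$
f\Big(C-\frac{\chi(1-\chi)(2-u)}{2}\,\frac{U}{\eta^2}\Big)\le C',
$$

with constants independent of $\eta$. By optional stopping, a process started in $\{U\le\delta\}$, with $\delta<u$, reaches $\{U\ge u\}$ within time $L$ with probability at most

$$
(e^{\delta/\eta^2}+C'L)\,e^{-\chi u/\eta^2}.
$$

*Step 2: Returns.* At a critical point of $\Phi$, the matrix $ME$ is symmetric and $(ME)^2=M^2$. Its eigenvalues are $\pm\mu_i$, so $\Phi$ has finitely many critical values.

The second derivative of $\Phi$ along rotations in the plane of two eigenvectors of $ME$ is the sum of their eigenvalues. At a local minimum all such sums are nonnegative. If one eigenvalue were negative, all the others would be positive, which contradicts $\det(ME)\ge0$. Hence $ME=M$. Since $M$ has rank at least $n-1$, this forces $E=I$.

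With $a=w=0$ one has $\dot\Phi=-\langle g,\mathsf Kg\rangle$, so the error comes arbitrarily close to a critical point at no cost. If that point is not $I$, an arbitrarily short displacement moves the error below its critical value. A displacement of length $l$, made with the control $a$ in time $l$, costs $O(l)$. After finitely many such steps the error enters $\{U<\delta\}$, at total cost below $\delta/2$.

By (LD2) and compactness, there is therefore a time $T$ with the following property. For small $\eta$ and every initial state, $\{U\le\delta\}$ is visited within time $T$ with probability at least $e^{-\delta/\eta^2}$.

*Step 3: The tail bound.* Take $L=e^{2\delta/\eta^2}$ and $t\ge L$. Conditioning on the first visit to $\{U\le\delta\}$ in $[t-L,t]$ gives

$$
\mathsf P(U(E_t)\ge u)\le(1-e^{-\delta/\eta^2})^{\lfloor L/T\rfloor}+(e^{\delta/\eta^2}+C'L)\,e^{-\chi u/\eta^2}.
$$

The first term is superexponentially small. Letting $\eta\to0$, then $\delta\to0$ and $\chi\to1$, proves (10). With (3) and Proposition 1, this gives $\mathcal E^-(\theta)\ge1-\cos\theta$ in the stated ranges.

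*Step 4: The reverse bound.* Fix $\theta'\in(\theta,\pi)$ and $\delta>0$. Starting from $E=I$, move the error to $e^{x\xi}$ with $x>0$ small, and then follow a right translate of (7) up to the angle $\theta'$. This takes some finite time $T$ and costs at most $1-\cos\theta'+\delta$.

By (10), $E_{t-T}$ lies in any given neighborhood of $I$ with probability at least $\frac12$, for small $\eta$ and large $t$. Now (LD2) and the symmetry of (2) give $\mathcal E^+(\theta)\le1-\cos\theta'+2\delta$. Let $\theta'\downarrow\theta$ and $\delta\downarrow0$. ∎

## Appendix C: Proof of Proposition 2

*Step 1: Finite windows.* Let $\delta'>0$. For all large $T$:

- **(W1)** Every path on $[-T,0]$ with observation $z$ has cost at least $V_z(R_0)-\delta'$.
- **(W2)** For every $X$, some path on $[-T,0]$ from $I$ to $X$, with observation $z$, has cost at most $V_z(X)+\delta'$.

To see this, consider a path of cost at most $\sup V_z+1$. Since $z-r\in L^2$, the integral of $\Phi(R_s)$ is bounded independently of $T$. By (3), $U(R_s)=O(1/T)$ at some $s\in[-T+1,-T/2]$.

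Replace the path before time $s$ by one that stays at $I$ until $s-1$ and then follows a geodesic to $R_s$. The new piece has cost $o(1)$ as $T\to\infty$. Applied to a path on $[-T,0]$, this replacement proves (W1). Applied to a nearly optimal path on $(-\infty,0]$, it proves (W2).

*Step 2: The upper bound.* Let $G_\beta$ be the event $\sup_s\|Z_s-\int_{-T}^sz\|\le\beta$. Then $\mathsf Q(G_\beta)\to1$ as $\eta\to0$.

By (W1) and compactness of the level sets of $J$, for small $\beta$ every path in $G_\beta$ with $R_0\in F$ costs at least $\inf_FV_z-2\delta'$. Therefore (8) and (LD1) give

$$
\mathsf E_{\mathsf Q}[\Lambda(F)1_{G_\beta}]\le e^{-(\inf_FV_z-3\delta')/\eta^2}
$$

for small $\eta$, uniformly in $t$. Take $\delta'=\delta/4$ and apply Markov's inequality.

*Step 3: The lower bound.* Let $\mathsf P^0$ be the conditional law of the signal on the window, given the earlier observations. The Kallianpur–Striebel formula reads

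$$
\Lambda(O)=\int1_O(R_0)\exp\Big(\frac1\eta\int_{-T}^0\operatorname{Tr}\big((R^\top r-z)^\top dW'\big)-\frac1{2\eta^2}\int_{-T}^0\|R^\top r-z\|^2ds\Big)\,d\mathsf P^0(R).
$$

By (W2), choose a path from $I$ into $O$ of cost at most $\inf_OV_z+2\delta'$, and let $a$ be its control. Let $\mathcal T$ be a thin open tube around it, all of whose paths end in $O$.

By (10) and Markov's inequality, with high probability $\mathsf P^0$ gives mass at least $\frac12$ to starting points near $I$. Then (LD2) gives

$$
\eta^2\log\mathsf P^0(\mathcal T)\ge-\tfrac12\int|a|^2ds-\delta'
$$

for small $\eta$. Jensen's inequality under $\mathsf P^0(\cdot\mid\mathcal T)$ now yields, for a thin enough tube,

$$
\eta^2\log\Lambda(O)\ge-\inf_OV_z-4\delta'+\eta\int_{-T}^0\operatorname{Tr}\big(\mathsf E^0[R_s^\top r-z\mid\mathcal T]^\top dW'_s\big).
$$

Given the earlier observations, the last term is a centered Gaussian variable of variance $O(\eta^2)$. Take $\delta'=\delta/5$. ∎

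## Appendix D: Proof of Proposition 3

The map $x\mapsto\arccos(\cos x)$ preserves cost, so paths may be taken in $[0,\pi]$. Write $\mathcal L$ for the running cost. It has the two forms

$$
\mathcal L=\tfrac12\dot x^2+\tfrac12(1-c)^2+c(1-\cos x)=\tfrac12\dot x^2+\tfrac12\sin^2x+\tfrac12(c-\cos x)^2. \tag{11}
$$

A path of finite cost is uniformly continuous and has $\int(1-\cos x)\,ds<\infty$. It therefore tends to $0$ at $-\infty$.

**Part 1.** Continuity follows by rescaling time and adding a linear ramp on the last unit of time.

For convexity, take paths $x_0,x_1$ and weights $\lambda_0+\lambda_1=1$. Put $y=\sum\lambda_j\cos x_j$. By the Cauchy–Schwarz inequality and the concavity of $1-y^2$,

$$
\dot y^2\le\Big(\sum\lambda_j\sin^2x_j\Big)\Big(\sum\lambda_j\dot x_j^2\Big)\le(1-y^2)\sum\lambda_j\dot x_j^2 .
$$

Thus $x=\arccos y$ is absolutely continuous and $\dot x^2\le\sum\lambda_j\dot x_j^2$. To justify this at $y=\pm1$, apply the bound to $\arccos((1-\delta)y)$ and let $\delta\to0$. The rest of $\mathcal L$ is affine in $\cos x$, so convexity follows.

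**Part 2.** By (11),

$$
v(t,x)=1-\cos x+\inf\ \tfrac12\int_{-\infty}^t\big((\dot x-\sin x)^2+(c-\cos x)^2\big)\,ds .
$$

The integrand vanishes along $\vartheta$. Adding a ramp of height $x-\vartheta(t)$ gives the quadratic bound. A path of bounded cost that ends at $0$ stays near $0$ for a fixed length of time. Since $c(t)<1$, this gives $v(t,0)>0$.

**Part 3.** Put $\tau=e^{2t}$ and $u(t)=1-c(t)=2\tau/(1+\tau)$. The constant path gives

$$
v(t,0)\le v_0(t):=\tfrac12\int_{-\infty}^t(1-c)^2ds=\log(1+\tau)-\frac\tau{1+\tau}.
$$

Lower bounds come from the following observation. If $\dot k+k^2\le c$, then $\sin^2x\le2(1-\cos x)$ gives

$$
\frac d{ds}\big[v_0+k(1-\cos x)\big]\le\tfrac12(1-c)^2+(\dot k+k^2)(1-\cos x)+\tfrac12\dot x^2\le\mathcal L. \tag{12}
$$

*Early times.* Let $t_1$ correspond to $\tau=15$, so that $c(t_1)=-7/8$ and $\vartheta(t_1)>151^\circ$. The difference

$$
v_0-u=-\log(1-u/2)-3u/2
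$$

is convex in $u$. It vanishes at $u=0$ and equals $\log16-45/16<0$ at $t_1$. So $v(t,0)<u(t)=v(t,\vartheta(t))$ for $t\le t_1$. By Part 1, $\Delta\le0$ on $[0,t_1]$ and $\Delta(t_1)<0$.

*Late times.* Put $s_1=\frac12\log2$, where $c=-\frac13$, and put $t_2=s_1+\arctan2$. Define

$$
k(s)=\tfrac12(1+c(s))\quad(s\le s_1),\qquad k(s)=\tan\big(\arctan\tfrac13+s_1-s\big)\quad(s_1\le s\le t_2).
$$

This function is continuous. On the first interval $\dot k+k^2-c=\frac14(3c+1)(c-1)\le0$. On the second, $\dot k+k^2=-1\le c$. Since $k(t_2)=-1$, (12) gives

$$
v(t,x)\ge v_0(t_2)-1+\cos x
$$

at $t=t_2$. The bound persists for $t\ge t_2$, because $\mathcal L\ge\frac d{ds}\cos x$ by (11). Hence $\Delta(t)\ge v_0(t_2)-2$ for $t\ge t_2$.

At $t_2$ one has $\tau=2e^{2\arctan2}\in(18.30,18.32)$. This gives $2.01<v_0(t_2)<2.015$ and $0.896<-c(t_2)<0.897$. So $\Delta>0$ on $[t_2,\infty)$, and $\vartheta(t_2)<154^\circ$.

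*A single crossing.* Suppose that $t_0\in[t_1,t_2]$ and $\Delta(t_0)\ge0$. Put $\gamma=-c(t_0)\in[\frac78,0.9]$. Regard $v(t_0,\cdot)$ as a convex function of $y=\cos x$, and let $\beta$ be the slope of a supporting line at $y=\gamma$. Comparing at $y=-\gamma$ and at $y=1$ gives

$$
0\le\beta\le\frac{v_0(t_0)-u(t_0)}{1-\gamma}\le\frac{0.12}{0.1}=1.2 .
$$

Solve $\dot k=c-k^2$ with $k(t_0)=-\beta$. The supporting line and (12) give, for $t$ slightly above $t_0$,

$$
\Delta(t)-\Delta(t_0)\ge\big[v_0+k(1+c)-u\big]_{t_0}^{t}.
$$

The derivative of the bracket at $t_0$ is

$$
\tfrac12(1+\gamma)^2-(1-\gamma)\big[\gamma+\beta^2+(1-\beta)(1+\gamma)\big]\ge1.75-\tfrac18(0.9+1.44+1.9)>0 .
$$

So $\Delta$ increases strictly just after any point of $[t_1,t_2]$ at which it is nonnegative. Being continuous, it cannot return to zero afterwards. Its unique zero $t_*\in(t_1,t_2)$ has the stated properties. ∎

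## Appendix E: Proof of Proposition 4

Paths inside the subgroup $\{e^{x\xi}\}$ give $V_z(e^{x\xi})\le v(t_\theta,|x|)$, by (4).

For the lower bound, put $x(R)=\pi-d(R,H_\xi)$ and $\Psi(R)=\operatorname{Tr}M\Pi^\perp(I-R)$. Since $\mu_i\ge\frac12$ for $i\ge3$, the function $\Psi$ is nonnegative and vanishes exactly on the subgroup.

Let $|c|<1$. Put $R'=R$ if $c\ge0$, and $R'=H_\xi R$ if $c<0$. Expanding the square gives

$$
\tfrac12\|Y_cr-R^\top r\|^2=\tfrac12(1-|c|)^2+|c|\,\Phi(R')+(1-|c|)\Psi(R).
$$

If $c\ge0$, then $d(R',I)\ge x(R)$ by the triangle inequality. If $c<0$, then $d(R',I)=\pi-x(R)$. In both cases (3) yields

$$
\tfrac12\|Y_cr-R^\top r\|^2\ge\tfrac12|c-e^{ix(R)}|^2+(1-|c|)\Psi(R).
$$

Also $|\frac d{ds}x(R_s)|\le|a|$. Every path ending at $X$ therefore costs at least

$$
v(t_\theta,x(X))+\int_{-\infty}^0\big(1-|c(t_\theta+s)|\big)\Psi(R_s)\,ds .
$$

Paths of bounded cost are equicontinuous, so the integral is bounded away from zero when $\Psi(X)>0$. Finally, $x(e^{x\xi})=|x|$, which gives equality on the subgroup. ∎

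## Appendix F: Proof of Theorem 2

Write $u=1-\cos\theta$.

**Part 1.** Fix $\delta>0$ and $\xi\in\Xi$, and take $\theta'$ slightly above $\theta$. Put $z=z^{\theta',\xi}$ and

$$
\mathcal K=\{e^{x\xi}:\ \min(\theta',\pi-\theta')\le|x|\le\theta'\}.
$$

By Propositions 3 and 4, $V_z\le u+\delta$ on $\mathcal K$ when $\theta'$ is close enough to $\theta$. At $\theta=\theta_*$ this uses the continuity of $\Delta$.

Every $X\in SO(n)$ is at distance at least $\theta'$ from some point of $\mathcal K$. There are two cases.

- If $\theta'\le\pi/2$, the two points of $\mathcal K$ are $2\theta'$ apart, and the triangle inequality applies.
- If $\theta'>\pi/2$, use the fact that the loop $x\mapsto e^{x\xi}$, $|x|\le\pi$, is not contractible in $SO(n)$. The ball $\{d(\cdot,X)<\pi\}$ is contractible, by the principal logarithm. So some point of the loop is at distance $\pi$ from $X$. That point is within $\pi-\theta'$ of $\mathcal K$.

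Cover $\mathcal K$ by finitely many open balls $O_j$ with centers in $\mathcal K$ and radius $(\theta'-\theta)/3$. Whatever the estimate is, some $O_j$ lies entirely at distance greater than $\theta$ from it. Condition on the filter's random numbers and apply (8) and Proposition 2. For small $\eta$ and large $t$,

$$
\mathsf P(d(R_t,X_t)>\theta)\ge\mathsf E_{\mathsf Q}\big[\min_j\Lambda(O_j)\big]\ge\tfrac12e^{-(u+2\delta)/\eta^2}.
$$

Let $\delta\to0$.

**Part 2.** Use window coordinates, and write $Z^\xi_s=\int_{-T}^sz^{\theta,\xi}$. For parameters $T,\beta>0$, define a filter as follows.

- If $\sup_s\|Z_s-Z^\xi_s\|<\beta$ for some $\xi\in\Xi$, output $H_\xi$. Use the first such $\xi$ in a fixed dense sequence.
- Otherwise output the CF estimate $\hat R_0$.

Its error event is contained in the union of the closed sets

$$
\mathcal C_1=\{\text{for some }\xi\in\Xi:\ \sup\|Z-Z^\xi\|\le\beta\text{ and }d(R_0,H_\xi)\ge\theta\},
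$$

$$
\mathcal C_2=\{\sup\|Z-Z^\xi\|\ge\beta\text{ for all }\xi\in\Xi,\text{ and }d(R_0,\hat R_0)\ge\theta\}.
$$

*The set $\mathcal C_1$.* Since $\theta>\theta_*$, the number $\Delta=\Delta(t_\theta)$ is positive. By convexity, $v(t_\theta,x)\ge u+\Delta$ for all $x\le\pi-\theta$. Proposition 4 then gives

$$
V_{z^{\theta,\xi}}(X)\ge u+\Delta\qquad\text{whenever }d(X,H_\xi)\ge\theta .
$$

Choose $T$ so that (W1) holds with $\delta'=\Delta/4$. One $T$ serves all $\xi$, because the elements of $\Xi$ are conjugate under orthogonal matrices that commute with $M$. By compactness of $\Xi$ and of the level sets of $J$, one can then choose $\beta$ so that $J\ge u+\Delta/2$ on $\mathcal C_1$. By (LD1), the probability of $\mathcal C_1$ has exponent greater than $u$.

*The set $\mathcal C_2$.* Consider paths in $\mathcal C_2$ with $\hat R_{-T}=I$. By (6) and (3),

$$
U(R_{-T})+J\ge U(E_0)\ge u. \tag{13}
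$$

Suppose that equality holds throughout. Then $E_0$ rotates a single plane through $\theta$. So $E_0=e^{\theta\xi}$, where $\xi$ has rank two and unit norm.

Equality in (6) forces $D(E_s)=0$ for all $s$. At $s=0$ this gives $S\xi=\xi$. It follows that $M$ preserves the plane of $\xi$ and has trace one on it, so $\xi\in\Xi$.

Equality also forces $a=A$ and $w=\hat R^\top Ar$. Thus $(R,\hat R)$ solves a smooth autonomous differential equation. The path (7), translated on the right by $\hat R_0$, solves the same equation and has the same endpoint. By uniqueness the two coincide. Since $\hat R_{-T}=I$, this means $Z=Z^\xi$, which is excluded in $\mathcal C_2$.

The left side of (13) has compact level sets. Its infimum over $\mathcal C_2$ therefore exceeds some $u'\in(u,2)$.

Split $\mathcal C_2$ according to whether $U(R_{-T})\ge u'$ or $U(R_{-T})\in[j\delta,(j+1)\delta]$ with $j\delta<u'$. By (10), the first piece has exponent at least $u'$. By (10), the Markov property and (LD1), each other piece has exponent at least

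$$
j\delta+\big(u'-(j+1)\delta\big)=u'-\delta .
$$

For small $\delta$ this exceeds $u$. ∎

## Appendix G: Proof of Theorem 3

Write $u=1-\cos\theta$.

*Step 1: A criterion.* Let $z$ be a record and let $\mathcal M$ be the set of minimizers of $V_z$. Suppose that $d(X_1,P)>\theta$ for every rotation $P$ that is nearest to some matrix in the convex hull of $\mathcal M$. Then the posterior mean satisfies

$$
\mathcal E^+(\theta)\le V_z(X_1). \tag{14}
$$

Indeed, by compactness the hypothesis persists for a neighborhood $O$ of $X_1$ and a neighborhood $\mathcal N$ of the convex hull. Apply Proposition 2 to $SO(n)$ and to the complement of a small neighborhood of $\mathcal M$. With high probability, that complement has exponentially small posterior mass, so the posterior average of $R_0$ lies in $\mathcal N$. The lower bound on $\Lambda(O)$ and (8) then give (14).

*Step 2: A perturbed record.* Let $\theta\le\theta_*$, and fix $\xi\in\Xi$. Abbreviate $V=V_{z^{\theta,\xi}}$, $v=v(t_\theta,\cdot)$ and $c=\cos\theta$.

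Fix a small $b>0$. Follow the record $z^{\theta,\xi}$ by the constant value $(Y_c-b\xi)^\top r$ for a short time $\lambda$, and shift time so that the new record ends at $0$. Let $V^\lambda$ be its minimum energy function and $\mathcal M_\lambda$ its set of minimizers. Put

$$
\ell(R)=\tfrac12\|(Y_c-b\xi)^\top r-R^\top r\|^2 .
$$

Standing still on the last interval gives $V^\lambda\le V+\lambda\ell$.

Let $X\in\mathcal M_\lambda$, and take a path to $X$ whose cost is within $\lambda^3$ of optimal. Let $X'$ be its position at time $-\lambda$, and let $l$ be the length of its last piece. Then

$$
V(X')+\lambda\ell(X')+\frac{l^2}{2\lambda}-C\lambda l\le\min(V+\lambda\ell)+\lambda^3 .
$$

Consequently,

$$
|X-X'|=O(\lambda^2),\qquad V(X')+\lambda\ell(X')\le\min(V+\lambda\ell)+O(\lambda^3). \tag{15}
$$

Every limit point of $\mathcal M_\lambda$ as $\lambda\to0$ therefore minimizes $\ell$ among the minimizers of $V$.

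By Proposition 3, $v(x)<u$ for $x$ slightly below $\theta$, and $v\ge u$ on $[\theta,\pi]$. By convexity, the minimizers of $v$ form an interval $[x_1,x_2]\subset[0,\theta)$. By Proposition 4, the minimizers of $V$ are the rotations $e^{\pm x\xi}$ with $x\in[x_1,x_2]$.

*Step 3: The case $x_2>0$.* Put $\zeta=c-ib$, with $\arg\zeta\in(-\pi,0)$. By (4),

$$
\ell(e^{x\xi})=\text{const}-|\zeta|\cos(x-\arg\zeta).
$$

Among the minimizers of $V$, this function has a unique minimizer $e^{-x^\circ\xi}$, and $0<x^\circ<\theta$. So $\mathcal M_\lambda$ shrinks to that point.

If $\theta+x^\circ\le\pi$, take $x$ slightly below $\theta$. Then $v(x)<u$ and $d(e^{x\xi},e^{-x^\circ\xi})>\theta$.

If $\theta+x^\circ>\pi$, take $x=\pi-x^\circ\in(\pi-\theta,\theta)$. The distance is now $\pi$. Again $v(x)<u$, by convexity and because $v(\pi-\theta)\le u$.

In both cases, (14) with $\lambda\to0$ gives $\mathcal E^+(\theta)\le v(x)<u$.

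At $\theta=\theta_*$, the function $v$ equals $u$ at both $\pi-\theta_*$ and $\theta_*$. Convexity gives $x_1>\pi-\theta_*$, so the second case occurs. Because the distance is then $\pi$, (14) gives

$$
\mathcal E^+(\theta')\le v(x)<1-\cos\theta_*\qquad\text{for every }\theta'<\pi .
$$

This proves the last assertion of the theorem, and the first assertion for all angles from $\theta_*$ upward.

*Step 4: The case $x_2=0$.* Now $\mathcal M_\lambda$ shrinks to $I$. By convexity there is $\kappa\ge0$ such that

$$
v(x)\ge v(0)+\kappa(1-\cos x),\qquad v(x)=v(0)+\tfrac12\kappa x^2+o(x^2).
$$

Taking $x=\theta$ and using $v(0)>0$ shows that $\kappa<1$. Fix numbers $1<\rho_1<\rho_2<\rho_3<1/\kappa$. Below, the constants $C$ do not depend on $b$ or $\lambda$, and $\lambda\to0$ with $b$ fixed.

Put $\alpha(X)=-\langle\xi,X\rangle$. Three local estimates are needed.

First, let $X$ be a matrix near $I$, let $P(X)$ be its nearest rotation, and let $x$ be near $\theta$. Then

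$$
d(P(X),e^{x\xi})=x+\alpha(X)+O(|X-I|^2). \tag{16}
$$

This holds because $P$ is smooth near $I$, its differential takes the skew part, and $e^{ix}$ is a simple eigenvalue of $e^{x\xi}$.

Second, for a rotation $X$ near $I$,

$$
\pi-d(X,H_\xi)=|\alpha(X)|+O(|X-I|^2). \tag{17}
$$

To see this, write the skew part of $X$ as $-\alpha\xi+a_1+a_2$, where $a_1$ anticommutes with $H_\xi$ and $a_2$ is supported on the range of $\Pi^\perp$. Up to second-order terms, $XH_\xi$ equals $e^{a_1/2}e^{-\alpha\xi+a_2}H_\xi e^{-a_1/2}$. The largest rotation angle of this matrix is $\pi-|\alpha|$.

Third, the skew part of $\xi M$ is $\xi/2$, so

$$
\ell(X)-\ell(I)=\operatorname{Tr}Y_cM(I-X)-b\,\alpha(X)+O(b|X-I|^2).
$$

The first term has a critical point at $I$. Its Hessian is diagonal in the basis $e_ie_j^\top-e_je_i^\top$ built from eigenvectors of $M$. All entries except the one for $\xi$ are at least $(1-|c|)/2$. For small $b$ and rotations $X$ near $I$, it follows that

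$$
\ell(X)-\ell(I)\ge-b\,\alpha(X)-C\alpha(X)^2+C^{-1}|X-I|^2. \tag{18}
$$

Now test the minimum in (15) at $e^{-\rho_3b\lambda\xi}$. This gives

$$
[V(X')-V(I)]+\lambda[\ell(X')-\ell(I)]\le b^2\lambda^2\big(\tfrac12\kappa\rho_3^2-\rho_3\big)+o(\lambda^2). \tag{19}
$$

The right side is negative and the first bracket is nonnegative. Since $X'\to I$, (18) implies

$$
\alpha(X')>0,\qquad |X'-I|^2\le Cb\,\alpha(X').
$$

Write $\alpha(X')=\rho\,b\lambda$, and suppose that $\rho\le\rho_2$ along a sequence $\lambda\to0$. By Proposition 4, (17) and (18), the left side of (19) is then at least

$$
b^2\lambda^2\big(\tfrac12\kappa\rho^2-\rho-Cb\big)-o(\lambda^2).
$$

The function $\frac12\kappa\rho^2-\rho$ is strictly decreasing on $[0,\rho_3]$. For small $b$ this contradicts (19). Hence, by (15), every $X\in\mathcal M_\lambda$ satisfies

$$
\alpha(X)\ge(\rho_2-o(1))\,b\lambda,\qquad |X-I|^2\le Cb\,\alpha(X),
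$$

uniformly over $\mathcal M_\lambda$. Both conditions are convex in the matrix $X$, so they hold on the convex hull of $\mathcal M_\lambda$.

Put $x=\theta-\rho_1b\lambda$. By (16), on that convex hull

$$
d(P(X),e^{x\xi})\ge x+(1-Cb)\,\alpha(X)>\theta,
$$

provided that $b$, and then $\lambda$, are small.

It remains to bound the cost of $e^{x\xi}$. Reach the angle $x-\lambda\sin\theta$ at time $-\lambda$, and then move at speed $\sin\theta$. By Proposition 3 and (4),

$$
\begin{aligned}
V^\lambda(e^{x\xi})&\le1-\cos(x-\lambda\sin\theta)+\tfrac\lambda2\big(\sin^2\theta+(b+\sin\theta)^2\big)+O(\lambda^2)\\
&=u-\lambda b\big((\rho_1-1)\sin\theta-\tfrac b2\big)+O(\lambda^2).
\end{aligned}
$$

For small $b$ and $\lambda$ this is less than $u$. The criterion (14) completes the proof. ∎
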